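# Momentum Can Make Gradient Noise Symmetric: Speedup of Majority Vote under Skewed and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum frees signSGD from the assumption of symmetric, unimodal gradient noise by making the noise small. We ask whether momentum can instead make the noise symmetric, and show that it can. A deterministic linear combination of $O(\log T)$ momentum buffers carries exactly the signal of ordinary momentum. For additive noise, its noise is the difference of two i.i.d. vectors, up to a vanishing remainder.

We apply this to the plain majority vote of $n$ workers, a fraction $\delta$ of which are Byzantine. We assume Lipschitz sample gradients and a bounded noise moment of order $p\in(1,2]$. The noise may be skewed, discrete and state dependent. The vote then multiplies the noise level by $\delta+\tilde O(n^{-1/2})$. For $p=2$ and $\nu=\min\{n,\delta^{-2}\}$, this gives the rates $(\nu T)^{-1/4}$, $(\nu T)^{-2/7}$ and $(\nu T)^{-1/3}$ for simple, extrapolated and recursive momentum, up to logarithms and an additive $T^{-1/2}$. For $p<2$, the speedup is superlinear in the number of workers. Only signs are transmitted, and the batch size does not depend on $T$.

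## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}f(x;\xi),$$
where $n$ workers sample independently from $\mathcal D$. In signSGD with majority vote (Bernstein et al., 2018a;b), worker $i$ forms a gradient estimate $u^t(i)$, and the model moves by
$$x^{t+1}=x^t-\gamma\,\mathrm{Sign}\Big[\sum_{i=1}^n\mathrm{Sign}(u^t(i))\Big].\tag{1}$$
The vote follows the coordinatewise median of the estimates. For symmetric, unimodal noise, this median is $\sqrt n$ times more accurate than a single estimate. For skewed noise it is biased, however large $n$ is.

Sun et al. (2023) prove that a single worker needs no assumption on the shape of the noise if it uses the momentum $m^t=\theta m^{t-1}+(1-\theta)\nabla f(x^t;\xi^t)$. They obtain the rate $T^{-1/4}$, and $T^{-2/7}$ with extrapolation. They note that their argument does not pass through the two layers of signs in (1). Their distributed method therefore randomizes the signs, which requires bounded gradients and leaves an error that does not vanish with $T$.

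In that analysis, momentum only shrinks the noise. This suggests a question:

*Can momentum supply the missing symmetry itself?*

A difference of two independent gradients has symmetric noise, but no signal. We avoid this obstacle with one observation: **momentum with parameter $\sqrt\theta$, fed two samples per step, carries the same signal as momentum with parameter $\theta$ fed one.** Let $E_l$ and $E_l'$ be moving averages of independent samples, both with parameter $\theta^{1/2^l}$. Then
$$E_0+\sum_{l=0}^{K}(E_{l+1}-E_l')=\sum_{l=0}^{K}(E_l-E_l')+E_{K+1}.\tag{2}$$
Run $E_{l+1}$ at twice the speed of $E'_l$. The brackets on the left then carry no signal, so the signal is that of $E_0$. The brackets on the right have symmetric noise, and $E_{K+1}$ has almost no noise. Algorithm 1 implements (2).

> **Algorithm 1** Majority Vote signSGD with SYMmetrizing momentum (MV-signSGD-SYM)
>
> **Require:** $\gamma>0$, $\tfrac12\le\theta<1$, $T\ge2$. Set $K=\lceil\log_2T\rceil$, $B=\lceil\log_2(2n)\rceil$, $\theta_l=\theta^{1/2^l}$, $\beta_l=1-\theta_l$, $\beta=\beta_0$.
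>
> **Initialization:** $x^0=x^1$, and $m=c_0=\dots=c_K=0$ at every worker.
>
> **for** $t=1,\dots,T$
>
> - **step 1:** Each worker updates $m\leftarrow\theta m+\beta\hat g$, with $\hat g$ defined below.
> - **step 2:** For $l=0$, and for the $l\in\{1,\dots,K\}$ with $l\equiv t \pmod K$, each worker computes three gradients $g,g',g''$ at $x^t$ on fresh minibatches of size $B$, and updates
> $$c_l\leftarrow\theta_lc_l+\beta_{l+1}(g+\theta_{l+1}g')-\beta_lg''.$$
> - **step 3:** Apply (1), where $u^t(i)$ is the vector $m+c_0+\dots+c_K$ of worker $i$.
>
> **end for**

In step 1, $\hat g$ is the average over $B$ fresh samples of one of the following.

- **Option I (simple):** $\nabla f(x^t;\xi)$.
- **Option II (extrapolated):** $\nabla f(y^t;\xi)$, where $y^t=x^t+\frac\theta\beta(x^t-x^{t-1})$.
- **Option III (recursive):** $\nabla f(x^t;\xi)+\frac\theta\beta\big(\nabla f(x^t;\xi)-\nabla f(x^{t-1};\xi)\big)$.

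Options I and II are the two momenta used by Sun et al. (2023). Option II is due to Arnold et al. (2019) and Cutkosky & Mehta (2020). Option III is STORM (Cutkosky & Orabona, 2019).

### 1.1. Additional related works

**Symmetrization.** The closest work is Armacki et al. (2025), who subtract a centered stochastic gradient taken at a fixed reference point. They need i.i.d. noise with a density. They also need either an exact gradient at the reference point, or large minibatches, which lead to the complexity $\epsilon^{-(6p-4)/(p-1)}$. The telescoping in (2) is in the spirit of multilevel Monte Carlo (Giles, 2008). Sums of several momentum buffers appear in Lucas et al. (2019), for a different purpose.

**Majority vote.** Kornilov et al. (2025) obtain a gain from voting under heavy tails, for symmetric unimodal noise. Jin et al. (2020) and Jiang et al. (2025) use randomized signs and bounded gradients, and they allow heterogeneous data. Yin et al. (2018) bound the bias of the median through the Berry–Esseen theorem, which needs third moments.

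**Byzantine workers.** Under bounded variance, Karimireddy et al. (2021) obtain the rate $((\delta+1/n)/T)^{1/4}$ with full-precision messages. The corresponding factor $\sqrt\delta$ also appears in the recent bounds of Malinovsky et al. (2026). Allen-Zhu et al. (2021) replace $\delta$ by $\delta^2$ when the noise is bounded almost surely.

### 1.2. Why is small noise not enough?

Suppose the noise is a small negative constant balanced by rare large jumps. Most workers have then seen no recent jump, so most of them make the same mistake, and a larger vote does not correct it. A longer momentum window contains more jumps, but it makes the gradient estimate stale. The buffers $c_l$ resolve this conflict. They remember the noise for a long time and contain no stale signal.

### 1.3. Contributions

- We construct a momentum that symmetrizes the noise without changing the signal (Theorem 1). It uses no clipping, added noise or exact gradients.
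- We prove that the vote (1) then reduces the noise by the factor $\delta+\tilde O(n^{-1/2})$, for skewed, state-dependent noise of possibly infinite variance (Theorem 2). To our knowledge, this factor was not known under a bare moment assumption on the size of the noise, even with full-precision messages.
- We deduce a speedup of $\nu^{p/(2p-2)}$ for all three options (Corollary 1).

| Reference | Signs only | Skewed noise | Infinite variance | Factor on the noise |
|---|---|---|---|---|
| Bernstein et al. (2018a) | √ | × | × | $n^{-1/2}$ |
| Kornilov et al. (2025) | √ | × | √ | $n^{-1/2}$ |
| Sun et al. (2023) | √ | if bounded | × | $n^{-1/2}$, plus an error floor |
| Karimireddy et al. (2021) | × | √ | × | $\sqrt\delta+n^{-1/2}$ |
| Allen-Zhu et al. (2021) | × | if bounded | × | $\tilde O(\delta+n^{-1/2})$ |
| **Theorem 2** | √ | √ | √ | $\delta+\tilde O(n^{-1/2})$ |

*Table 1. Guarantees that improve with the number of workers. The first three rows have $\delta=0$. Theorem 2 assumes Lipschitz sample gradients and a common data distribution, while Sun et al. allow heterogeneous data.*

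**Notation.** We write $q=p/(p-1)\ge2$, $\Lambda=\log(20nT)$ and $\Delta=f(x^1)-\inf f<\infty$. The noise is $\zeta(x;\xi)=\nabla f(x;\xi)-\nabla f(x)$, and $\mathrm{Sign}(0)=1$. The letters $c,C$ denote positive constants that depend only on $p$.

## 2. signSGD with Symmetrizing Momentum

### 2.1. Assumptions

**Assumption 1.** For all $x,y,\xi,j$, we have $|\partial_jf(x;\xi)-\partial_jf(y;\xi)|\le L_j\|x-y\|_\infty$. We set $L=\sum_jL_j$.

**Assumption 2.** For some $p\in(1,2]$ and all $x,j$, we have $\mathbb E\,\zeta_j(x;\xi)=0$ and $\mathbb E|\zeta_j(x;\xi)|^p\le\sigma_j^p$, where $\sigma_j>0$. We set $\sigma=\sum_j\sigma_j$.

**Assumption 3** (Option II only). For all $x,y$, we have $\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_1\le\frac\rho2\|y-x\|_\infty^2$.

**Assumption 4.** A fixed set of at most $\delta n$ workers, with $\delta\le1/3$, sends arbitrary sign vectors. These may depend on everything except future samples. The other workers are honest.

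Assumption 1 is the samplewise smoothness that Sun et al. (2023) mention as a stronger alternative to smoothness of $f$, written here by coordinates.

### 2.2. Momentum makes the noise symmetric

Let $\bar m^t$ be the result of step 1 when exact gradients replace stochastic ones along the actual trajectory. The three gradients in step 2 are taken at the same point, and their coefficients sum to $\beta_{l+1}(1+\theta_{l+1})-\beta_l=0$. Hence every honest worker has
$$u^t(i)=\bar m^t+Z^t(i),\tag{3}$$
where $Z^t(i)$ is a weighted sum of that worker's noise vectors.

**Theorem 1.** *Let Assumption 2 hold, and suppose $\zeta(x;\xi)$ does not depend on $x$. Then, for $t\le T$,*
$$Z^t(i)=S-S'+R,$$
*where $S,S',R$ are independent, $S$ and $S'$ have the same law, and $(\mathbb E|R_j|^p)^{1/p}\le6K\sigma_jt^{-1/q}$.*

The law of $S-S'$ is symmetric, but it need not be unimodal. Its characteristic function is nonnegative, and this property replaces unimodality in our proofs.

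## 3. The Majority Vote with Symmetrizing Momentum

### 3.1. Convergence without assumptions on the shape of the noise

For state-dependent noise, the two halves of a pair in (2) have different laws. These laws also depend on earlier samples and on the adversary. The next theorem shows that this costs only logarithmic factors and a term of order $L\gamma$, although the buffers reach back over the whole run.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, together with Assumption 3 for Option II. Put $\eta=\delta+\Lambda^2/\sqrt n$. Then Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1\le\frac{\Delta}{\gamma T}+\frac{2\|\nabla f(x^1)\|_1}{\beta T}+C\Big[\eta\,\sigma\beta^{1/q}+\mathcal R+\Lambda^{3/2}\Big(L\gamma+\frac{\sigma}{T^{1/q}}\Big)\Big],$$
*where $\mathcal R$ equals $L\gamma/\beta$ for Option I, $\rho\gamma^2/\beta^2$ for Option II, and $\eta L\gamma/\sqrt\beta$ for Option III.*

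The usual single-worker bound has the noise term $\sigma\beta^{1/q}$. Theorem 2 multiplies it by $\eta$.

**Corollary 1.** *In the setting of Theorem 2, let $\nu=\min\{n,\delta^{-2}\}$, and let $\kappa=\frac1{q+2},\frac2{2q+3},\frac1{q+1}$ for Options I, II, III respectively. Choose*
$$\epsilon=\max\big\{(\nu^{q/2}T)^{-\kappa},\,T^{-1/q}\big\},\qquad\gamma=\frac1{\epsilon T},\qquad\beta=\tfrac12\min\{1,(\epsilon\sqrt\nu)^q\}.$$
*Then $\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|_1=O(\Lambda^2\epsilon)$, with a constant independent of $n$, $\delta$ and $T$.*

**Finite variance.** For $p=2$, the exponents are $1/4$, $2/7$ and $1/3$. Without Byzantine workers, both single-worker rates of Sun et al. (2023) therefore hold with $nT$ in place of $T$, down to the level $T^{-1/2}$. The rate $(nT)^{-1/3}$ equals the optimal rate for $nT$ samples in the larger class of mean-square smooth problems (Arjevani et al., 2023).

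With Byzantine workers, Option I gives $((\delta^2+1/n)/T)^{1/4}$ in place of $((\delta+1/n)/T)^{1/4}$. Karimireddy et al. (2021) show that an error of order $\sqrt\delta$ is unavoidable when aggregating arbitrary inputs of bounded variance. That bound does not apply here, because the workers first reshape their noise.

**Infinite variance.** The exponents $\kappa$ are the single-worker exponents of Zhang et al. (2020), Cutkosky & Mehta (2021) and Liu et al. (2023). With $n$ honest workers, $T$ is replaced by $n^{q/2}T$, down to the level $T^{-1/q}$. For example, $p=3/2$ gives $n^{3/2}T$. The moment bound for the arithmetic mean of the momenta gives only $nT$. This is consistent with the lower bound of Zhang et al. (2020), which does not impose Assumption 1.

### 3.2. The buffers and the last term are needed

The following is a version of the familiar rare-jump example for medians (see Karimireddy et al., 2021).

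**Proposition 1.** *Let $d=1$ and $\delta=0$, and fix $n,T,\gamma,\sigma,L,\Delta$. In each case below, some problem satisfies Assumptions 1 and 2, has initial gap at most $\Delta$, and has $\frac1T\sum_t\mathbb E|f'(x^t)|\ge c\min\{\sigma\lambda^{1/q},\sqrt{L\Delta}\}$.*

*(a) Option I is run without the buffers $c_l$, and $\lambda=\beta/1000$.*

*(b) Each worker draws at most $N$ samples in total, $u^t(i)$ in (1) is any linear combination of its stochastic gradients at the iterates with positive total weight, and $\lambda=1/(4N)$.*

By (a), the factor $\eta$ in Theorem 2 is due to the buffers. By (b), no linear momentum of this kind can improve the term $\sigma T^{-1/q}$ by more than logarithmic factors at our batch size, whatever $n$ is.

## 4. Concluding Remarks

Momentum can change the shape of gradient noise as well as its size. This lets the original two-layer vote benefit from many workers without symmetry, unimodality or finite variance. The costs are $K+2$ stored vectors per worker, $7B$ samples per iteration, and samplewise smoothness. The factor $\eta$ is small only when $n\gg\Lambda^4$. We have not optimized the logarithms or run experiments. Heterogeneous data are not covered, since the median of the local gradients then differs from their mean even without noise.

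---

# Supplementary materials

## A. Technical Lemmas

By iteration $t$, a worker has used $7t$ minibatches, which we call *slots*. The vector $u^t(i)$ is a sum of the slot gradients with deterministic weights $w_k$.

**Lemma 1.** *For $t\le T$, the slots can be divided into pairs and a leftover set $U$ so that:*

*(a) $\sum_k|w_k|^p\le C\beta^{p-1}$ and $\sum_{k\in U}|w_k|^p\le3K^pt^{1-p}$.*

*(b) The two slots of a pair have weights $w$ and $-w$. If they were drawn at iterations $s$ and $s'$, then $|w|\,|s-s'|\le K$.*

*(c) Every slot from step 1 is paired with a slot from step 2 of the same iteration.*

The next lemma says that a bounded, centered perturbation barely changes the phase of a characteristic function whose modulus is near one.

**Lemma 2.** *Let $X,X'$ be real random variables with $|X'-X|\le a$ and $\mathbb E(X'-X)=0$. Let $|u|a\le1/5$. Suppose $\phi=\mathbb Ee^{\mathrm iuX}$ and $\phi'=\mathbb Ee^{\mathrm iuX'}$ have modulus at least $1/2$. Then*
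$$|\arg(\phi'\bar\phi)|\le55\,|u|a\,(2-|\phi|-|\phi'|).$$

Lemmas 3 and 4 share the following setting. Let $\mathcal F_0\subset\dots\subset\mathcal F_M$ be a filtration. For each $k$, let $X_k(1),\dots,X_k(n)$ be real and $\mathcal F_k$-measurable. Assume they are conditionally i.i.d. given $\mathcal F_{k-1}$, with conditional characteristic function $\phi_k$. Let $\Lambda\ge\log(enM)$, and put
$$Z(i)=\sum_kX_k(i),\qquad\psi=\prod_k\phi_k,\qquad D(u)=\frac1n\sum_ie^{\mathrm iuZ(i)}-\psi(u).$$
Here $\psi$ is random, and the $Z(i)$ need not be independent.

**Lemma 3.** *For every $u$,*
$$\mathbb E|D(u)|^2\le\frac1n\min\Big\{C\Lambda^2,\ 2\,\mathbb E\sum_k|1-\phi_k(u)|\Big\}.$$

**Lemma 4.** *Suppose that deterministic $v,b>0$ satisfy, almost surely and for all $u$:*

*(i) $\sum_k|1-\phi_k(u)|\le|uv|^p+|uv|^2$;*

*(ii) if $|\psi(u)|>1/n$, then $|\arg\psi(u)|\le b|u|$.*

*Let $0\le\delta'\le1/2$. Let $Q$ be the least $z\ge0$ for which both $\#\{i:Z(i)\le z\}$ and $\#\{i:Z(i)\ge-z\}$ exceed $n(1+\delta')/2$. Then*
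$$\mathbb EQ\le C\big[v(\delta'+\Lambda^2/\sqrt n)+b\sqrt\Lambda\big].$$

## B. Proof of Theorem 1

Under all three options, the slot noises are i.i.d. By Jensen's inequality, their $j$-th coordinates have $p$-th absolute moment at most $\sigma_j^p$.

Let $S$, $-S'$ and $R$ be the weighted noise sums over the positive members of the pairs, the negative members, and $U$. They use disjoint samples, so they are independent. By Lemma 1(b), $S$ and $S'$ have the same law.

The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum Y_k|^p\le2\sum\mathbb E|Y_k|^p$ for independent centered $Y_k$ and $1\le p\le2$. With Lemma 1(a), it gives $\mathbb E|R_j|^p\le6K^p\sigma_j^pt^{1-p}$. ∎

## C. Proof of Theorem 2

Let $n'\ge(1-\delta)n$ be the number of honest workers, and put $\delta'=\delta/(1-\delta)\le1/2$. Then $n'(1+\delta')/2\ge n/2$.

Fix $t$ and a coordinate $j$. Number the slots chronologically by $k=1,\dots,7t$. Let $\mathcal F_k$ contain everything that happens before slot $k+1$ is drawn, including the Byzantine messages. Let $X_k(i)$ be the contribution of slot $k$ to $Z_j^t(i)$. The query points of slot $k$ are $\mathcal F_{k-1}$-measurable and common to all honest workers, so the setting of Lemma 4 applies with $n'$ workers.

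Freeze the iterates at their realized values. Let $Y_k(\xi)$ be $w_k$ times the $j$-th coordinate of the centered one-sample gradient used in slot $k$. Let $\chi_k$ be its characteristic function under $\xi\sim\mathcal D$. Then
$$\phi_k(u)=\chi_k(u/B)^B.$$
Assumption 1 gives
$$|\zeta_j(x;\xi)-\zeta_j(y;\xi)|\le2L_j\|x-y\|_\infty.\tag{4}$$

**Step 1: condition (i).** Write $Y_k=Y_k'+Y_k''$, where $Y_k'$ is $w_k\zeta_j(\cdot\,;\xi)$ evaluated at $x^s$ or $y^s$, and $s$ is the iteration of the slot. The part $Y_k''$ vanishes except in step 1 of Option III. There $w_k=\beta\theta^{t-s}$, so (4) gives $|Y_k''|\le2L_j\gamma\theta^{t-s}$ and $\sum_k\mathbb E|Y_k''|^2\le4L_j^2\gamma^2/\beta$.

For real $y=y'+y''$,
$$|e^{\mathrm iy}-1-\mathrm iy|\le2\min\{|y|,y^2\}\le8(|y'|^p+|y''|^2).$$
Also $|1-\phi_k(u)|\le B|1-\chi_k(u/B)|$ and $B^{1-p}\le1$. By Lemma 1(a), condition (i) holds with
$$v_j=C\big(\sigma_j\beta^{1/q}+\mathbf 1_{\rm III}\,L_j\gamma/\sqrt\beta\big).$$

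**Step 2: condition (ii).** Set
$$a=2KL_j\gamma,\qquad a'=3K\sigma_jt^{-1/q},\qquad b_0=40(a+a').$$
We show that (ii) holds with $b=\pi b_0$. This is trivial for $|u|\ge1/b_0$.

Let $|u|<1/b_0$ and $|\psi(u)|>1/n'\ge2^{-B}$, and put $u'=u/B$. Then $\prod_k|\chi_k(u')|\ge1/2$. Consequently every factor has modulus at least $1/2$, and
$$\sum_k\big(1-|\chi_k(u')|\big)\le\log2.\tag{5}$$

Consider a pair $(k,k')$, and evaluate $Y_k$ and $-Y_{k'}$ at the same $\xi$. Their difference is centered, and we claim it is bounded by $a$. For two slots from step 2, this follows from (4), Lemma 1(b) and $\|x^s-x^{s'}\|_\infty\le\gamma|s-s'|$. For a pair containing a slot from step 1, Lemma 1(c) and (4) give the bound $\beta\cdot2L_j\gamma\theta/\beta\le a$.

By Lemma 2 and (5), the arguments of the products $\chi_k(u')\chi_{k'}(u')$ have absolute values summing to at most $55(\log2)|u'|a\le40|u'|a$.

The leftover slots all come from step 2, so they satisfy $|1-\chi_k(u')|\le2|u'w_k\sigma_j|^p$. For $|z|\ge1/2$ we have $|\arg z|\le\frac52|1-z|$. By Lemma 1(a), the absolute values of their arguments sum to at most $5|u'a'|^p\le5|u'|a'$.

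Raising the whole product to the power $B$ gives $|\arg\psi(u)|\le b_0|u|$, which proves (ii).

Since $K\le2\Lambda$ and $n'\ge2n/3$, Lemma 4 now bounds the corresponding quantile $Q_j^t$:
$$\mathbb EQ_j^t\le C\big[\eta v_j+\Lambda^{3/2}(L_j\gamma+\sigma_jt^{-1/q})\big].\tag{6}$$

**Step 3: the signal.** This step and the next follow Cutkosky & Mehta (2020) and Sun et al. (2023). Let $e^t=\bar m^t-\nabla f(x^t)$, so that $e^0=-\nabla f(x^1)$.

- In Option I, $e^t-\theta e^{t-1}=\theta(\nabla f(x^{t-1})-\nabla f(x^t))$, which has $\ell_1$ norm at most $L\gamma$.
- In Option II, $e^t-\theta e^{t-1}=\theta\nabla f(x^{t-1})+\beta\nabla f(y^t)-\nabla f(x^t)$. Since $x^t=\theta x^{t-1}+\beta y^t$, the linear terms of the expansion at $x^t$ cancel. Assumption 3 bounds the norm by $\frac\rho2\gamma^2(\theta+\theta^2/\beta)\le\rho\gamma^2/\beta$.
- In Option III, $e^t=\theta e^{t-1}$.

In every case,
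$$\|e^t\|_1\le\theta^t\|\nabla f(x^1)\|_1+\mathcal R.\tag{7}$$

**Step 4: descent.** Let $s^t$ be the outcome of the vote. Suppose $|\partial_jf(x^t)|>Q_j^t+|e_j^t|$. By (3), more than $n/2$ honest workers then send the sign of $\partial_jf(x^t)$, so $s_j^t$ equals that sign. Therefore, in all cases,
$$\partial_jf(x^t)\,s_j^t\ge|\partial_jf(x^t)|-2Q_j^t-2|e_j^t|.$$
Assumption 1 now gives
$$f(x^{t+1})\le f(x^t)-\gamma\|\nabla f(x^t)\|_1+2\gamma\Big(\sum_jQ_j^t+\|e^t\|_1\Big)+\frac{L\gamma^2}2.$$
Sum over $t$, take expectations, divide by $\gamma T$, and insert (6) and (7). The bounds $\sum_t\theta^t\le1/\beta$ and $\frac1T\sum_{t\le T}t^{-1/q}\le2T^{-1/q}$ complete the proof. ∎

## D. Proof of Corollary 1

We have $T^{-1/2}\le T^{-1/q}\le\epsilon\le1$, so $\gamma\le\epsilon$. Also $1/(\gamma T)=\epsilon$ and $\eta\le2\Lambda^2/\sqrt\nu$, so $\eta\beta^{1/q}\le2\Lambda^2\epsilon$. It remains to bound $1/(\beta T)$ and $\mathcal R$. Both are $O(\Lambda^2\epsilon)$ if $\beta=1/2$.

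Otherwise $\epsilon\sqrt\nu<1$. With $W=\nu^{q/2}T$,
$$\frac\gamma\beta=\frac2{W\epsilon^{q+1}},\qquad\frac1{\beta T}=\epsilon\,\frac\gamma\beta.$$
Since $W\epsilon^{1/\kappa}\ge1$, the ratio $\gamma/\beta$ is at most $2\epsilon$, $2\sqrt\epsilon$ and $2$ in Options I, II and III respectively. This bounds $1/(\beta T)$ in all cases, and $\mathcal R$ in the first two. In Option III, $\beta\le\epsilon^2\nu$, so
$$\mathcal R\le2\Lambda^2L\,\frac\gamma\beta\sqrt{\frac\beta\nu}\le4\Lambda^2L\epsilon.\qquad∎$$

## E. Proof of Proposition 1

Let $x^1=0$ and $\epsilon=\min\{\sigma\lambda^{1/q}/4,\sqrt{L\Delta}\}$. Take
$$f'(x)=\min\{\epsilon,\max\{0,\epsilon+Lx\}\},\qquad f'(x;\xi)=f'(x)+2\epsilon(\xi/\lambda-1),$$
with $\xi\sim\mathrm{Bernoulli}(\lambda)$. The initial gap is $\epsilon^2/(2L)\le\Delta$. The noise has $p$-th absolute moment at most $2(2\epsilon)^p\lambda^{1-p}\le\sigma^p$.

(a) We have $m^t(i)\le\epsilon(1-\theta^t)(2A/\lambda-1)$, where $A$ is the normalized exponential average of the worker's samples. We take the $B$ samples of a minibatch into account at the end, and first let $B=1$.

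Put $k_0=\lceil5/\beta\rceil\le6/\beta$. The latest $k_0$ samples all vanish except with probability at most $k_0\lambda$. The older samples have total normalized weight at most $\theta^{k_0}\le e^{-5}$. Markov's inequality gives
$$\Pr(A\ge\lambda/2)\le k_0\lambda+2e^{-5}<0.02.$$
By Markov's inequality over the workers, each step equals $+\gamma$ with probability at least $0.96$. The event $x^t<0$ requires more than half of the earlier steps to be $-\gamma$, so it has probability at most $0.08$. Hence $\mathbb E|f'(x^t)|\ge0.92\epsilon$.

This proves (a) for ordinary momentum with one sample per step, which is how Option I runs once the buffers, and with them the need for minibatches, are removed. If minibatches of size $B$ are kept, the same proof applies with $\lambda=\beta/(1000B)$.

(b) Each worker sees some $\xi=1$ with probability at most $1/4$. So with probability at least $1/2$, a strict majority never does. These workers observe the gradient $-\epsilon$ at every $x\ge0$ and vote $-1$. By induction, every step is $+\gamma$, and $f'(x^t)=\epsilon$ for all $t$. ∎

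## F. Proofs of Technical Lemmas

### F.1. Proof of Lemma 1

Let $P_0$ list the slots of step 1. Let $P_{l+1}$ and $N_l$ list the positive and negative slots of $c_l$. Order each list by decreasing absolute weight, starting from position $0$.

Since $\theta_l=\theta_{l+1}^2$, the positive slots of an update of $c_l$ that is followed by $k$ further updates have weights $\beta_{l+1}\theta_{l+1}^{2k}$ and $\beta_{l+1}\theta_{l+1}^{2k+1}$. Thus position $k$ has weight $\beta_l\theta_l^k$ in $P_l$, and weight $-\beta_l\theta_l^k$ in $N_l$. These weights satisfy
$$\sum_k\beta_l\theta_l^k\le1,\qquad(k+1)\beta_l\theta_l^k\le1.\tag{8}$$

Pair $P_0$ with $N_0$ position by position. This gives (c). For $1\le l\le K$, both $P_l$ and $N_l$ have at least $k_t=\lfloor t/K\rfloor$ entries, and we pair their first $k_t$ entries. Position $k$ of any list was drawn within the last $K(k+1)$ iterations, so (8) gives (b).

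By (8), the $p$-th powers of the weights in $P_l$ or $N_l$ sum to at most $\beta_l^{p-1}$. Since $\beta_{l+1}=\beta_l/(1+\theta_{l+1})\le\frac23\beta_l$, the first bound in (a) follows.

The set $U$ consists of $2K$ tails and the list $P_{K+1}$. By (8), each tail contributes at most $(k_t+1)^{1-p}\le(K/t)^{p-1}$. Also $\beta_{K+1}\le2^{-K-1}\log(1/\theta)\le1/t$, so $P_{K+1}$ contributes at most $t^{1-p}$. The total is at most $3K^pt^{1-p}$. ∎

### F.2. Proof of Lemma 2

Write $\phi=re^{\mathrm i\alpha}$ and $\phi'=r'e^{\mathrm i(\alpha+\vartheta)}$ with $|\vartheta|\le\pi$. Put $h=|u|a$ and $s=2-r-r'$. First,
$$h\ge|\phi'-\phi|\ge2\sqrt{rr'}\,|\sin(\vartheta/2)|\ge|\vartheta|/\pi.$$
Define
$$Y=u(X'-X)-\vartheta,\qquad A=e^{\mathrm i(uX-\alpha)},\qquad A'=Ae^{\mathrm iY}.$$
Then $|Y|\le5h\le1$, $\mathbb EY=-\vartheta$, $\mathbb EA=r$ and $\mathbb EA'=r'$.

The sum-to-product formulas give $\mathrm{Im}(A'-A)=\tan(Y/2)\,\mathrm{Re}(A+A')$. The left side has mean zero, so
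$$\mathbb E[2\tan(Y/2)]=\mathbb E\big[\tan(Y/2)\,(2-\mathrm{Re}A-\mathrm{Re}A')\big].$$
The factor in parentheses is nonnegative and has mean $s$. Hence $|\mathbb E[2\tan(Y/2)]|\le5hs$.

Next, $|Y|\le\frac\pi2|A'-A|$, while $\mathbb E|A-1|^2=2(1-r)$ and $\mathbb E|A'-1|^2=2(1-r')$. Therefore $\mathbb EY^2\le\pi^2s$. Since $|2\tan(y/2)-y|\le|y|^3$ for $|y|\le1$,
$$|\vartheta|\le5hs+5h\,\mathbb EY^2\le55hs.\qquad∎$$

### F.3. Proof of Lemma 3

Fix $u$. Let $D_k$ be defined as $D(u)$ using only the first $k$ summands. Then $D_0=0$ and $D_k=\phi_kD_{k-1}+\sum_i\mu_k(i)$, where
$$\mu_k(i)=\frac1n\,e^{\mathrm iu\sum_{k'<k}X_{k'}(i)}\big(e^{\mathrm iuX_k(i)}-\phi_k\big).$$
Put $r=|\phi_k|$. Given $\mathcal F_{k-1}$, the $\mu_k(i)$ are independent, centered and bounded by $2/n$, with second moments $(1-r^2)/n^2$. Thus
$$\mathbb E\big[|D_k|^2\,\big|\,\mathcal F_{k-1}\big]\le|D_{k-1}|^2+2|1-\phi_k|/n,$$
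which proves the second bound.

For the first bound, use the rotation-invariant function
$$I(z)=\frac1{2\pi}\int_0^{2\pi}\exp\big(\sqrt n\,\mathrm{Re}(e^{-\mathrm i\alpha}z)\big)\,d\alpha\ \ge\ \tfrac13e^{\sqrt n|z|/2}.$$
The inequality $e^y\le1+y+2y^2$ for $|y|\le2$ gives
$$\mathbb E[I(D_k)\mid\mathcal F_{k-1}]\le I(rD_{k-1})\,e^{2(1-r^2)}\le I(D_{k-1})^r\,e^{4(1-r)}\le I(D_{k-1})+e^4.$$
The second step is Jensen's inequality, and the third is the weighted AM–GM inequality. It follows that
$$\Pr\big(\sqrt n\,|D_M|>y\big)\le3(1+e^4M)e^{-y/2}.$$
Integrating this tail gives $n\,\mathbb E|D_M|^2\le C\Lambda^2$. ∎

### F.4. Proof of Lemma 4

We use a Fourier minorant of a step function, as in the Beurling–Selberg method (Vaaler, 1985). Our minorant is chosen so that its even part has a nonnegative Fourier transform.

Let $G$ be an independent standard normal variable, and let $\mathbb E_G$ average over $G$ only. For $\tau>0$, define
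$$\mathcal E(\tau)=\mathbb E_G\big[(1+G^2+|G|^{-1})\,|D(G/\tau)|\big].$$
Minkowski's inequality, Lemma 3 and (i) give
$$\mathbb E\,\mathcal E(\tau)^2\le\frac Cn\Big(\frac v\tau\Big)^p\quad(\tau\ge v),\qquad\quad\mathbb E\,\mathcal E(\tau)^2\le\frac{C\Lambda^4}n\quad(\tau\ge v/\sqrt n).\tag{9}$$
For the first estimate, the $L^2$ norm of $D(G/\tau)$ at fixed $G$ is at most $Cn^{-1/2}(v/\tau)^{p/2}(|G|^{p/2}+|G|)$.

For the second estimate, split at $|G|=n^{-1/2}$. Below this point, the $L^2$ norm is at most $Cn^{-1/2}(|G|\sqrt n)^{1/2}$, which contributes $Cn^{-1/2}$ to the integral. Above it, the $L^2$ norm is at most $C\Lambda/\sqrt n$, and the weight integrates to at most $C\Lambda$.

We also note that (i) implies
$$|1-\psi(u)|\le|uv|^p+|uv|^2.\tag{10}$$

**Large scales: $\tau\ge40v$.** By (10),
$$\frac1n\sum_ie^{-Z(i)^2/(2\tau^2)}\ge\mathbb E_G\,\mathrm{Re}\,\psi(G/\tau)-\mathcal E(\tau)\ge1-\frac{2v}\tau-\mathcal E(\tau).$$
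If $\mathcal E(\tau)\le1/20$, the left side is at least $0.9$. Then fewer than $n/4$ indices have $|Z(i)|>5\tau$, so $Q\le5\tau$. By (9),
$$\Pr(Q>5\tau)\le C(v/\tau)^p/n.\tag{11}$$

**Small scales.** Put
$$\tau_0=C_1\big[v(\delta'+\Lambda^2/\sqrt n)+b\sqrt\Lambda\big],$$
where $C_1\ge80$ is fixed below. Let $\tau_0\le\tau\le40v$. If this range is nonempty, then $n\ge4$.

With $\Phi$ the standard normal distribution function, define
$$H(z)=\frac{(2-z^2)e^{-z^2/2}}{16}+1-2\Phi(z)=\mathbb E_G\Big[\frac{1+G^2}{16}\cos(Gz)-\sqrt{\frac2\pi}\,\frac{\sin(Gz)}G\Big].$$
We have $H\le1$ everywhere. Indeed, the first term is positive only for $|z|<\sqrt2$, where it is at most $1/8<2\Phi(-\sqrt2)$. We also have $H(z)\le-1$ for $z>5$, because $2\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$.

Consequently, $Q\le5\tau$ whenever both averages $\frac1n\sum_iH(\pm Z(i)/\tau)$ exceed $\delta'$. Each average is at least $\mathbb E_GJ-\mathcal E(\tau)$, where
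$$J=\frac{1+G^2}{16}\,\mathrm{Re}\,\psi(G/\tau)-\frac{|\mathrm{Im}\,\psi(G/\tau)|}{|G|}.$$
Put $g_0=\tau/(160v)\in[1/(160\sqrt n),\,1/4]$. By (10), $|\psi(G/\tau)|\ge1/2$ for $|G|\le g_0$. We bound $J$ on three regions.

1. Suppose $|G|\le2\sqrt\Lambda$ and $|\psi(G/\tau)|>1/n$. By (ii), the argument of $\psi(G/\tau)$ has absolute value at most $b|G|/\tau\le1$. Hence $J\ge|\psi|(1/32-b/\tau)\ge|\psi|/64$. This region contains $\{|G|\le g_0\}$, so it contributes at least $c\tau/v$.
2. Suppose $|G|\le2\sqrt\Lambda$ and $|\psi(G/\tau)|\le1/n$. Then $|G|>g_0$, so $J\ge-(1+G^2+1/g_0)/n$. This region contributes at least $-C/\sqrt n$.
3. Suppose $|G|>2\sqrt\Lambda$. Then $J\ge-(2+G^2)$, and this region contributes at least $-Ce^{-\Lambda}\ge-C/n$.

These constants do not depend on $C_1$. We can therefore fix $C_1$ so that $\mathbb E_GJ-\delta'\ge c\tau/(2v)$ throughout the range. Markov's inequality and (9) then give
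$$\Pr(Q>5\tau)\le\frac{Cv^2\Lambda^4}{n\tau^2}\le\frac{C\tau_0^2}{\tau^2}.\tag{12}$$

Combining (11) and (12), and using $p>1$,
$$\mathbb EQ=5\int_0^\infty\Pr(Q>5\tau)\,d\tau\le C\tau_0+\frac{Cv}n\le C\tau_0.\qquad∎$$
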